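# Exact Invariance from C-Mixup: A Sharp Sample Law for Deep Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

C-Mixup trains a regressor on interpolations of examples with similar labels. It was proposed as a way to learn domain-invariant predictors without domain annotations, but its guarantee covers only a linear model. We prove a guarantee for deep, heavily overparameterized networks. Consider tanh, sigmoid or SiLU networks on $\mathbb R^d$ with $h$ hidden layers, $W$ neurons and unrestricted weights, and suppose the labels lie on a grid. Given $O(d\log^h W)$ examples per label and domain, **every** network with zero C-Mixup loss at vanishing bandwidth is exactly correct on the affine hull of each label's inputs from any two domains. This order is optimal at every fixed depth. In contrast, no criterion based only on predictions at the training points gives such a guarantee with fewer than about $W$ examples. For continuous labels observed in two paired domains, $O(d\log W)$ pairs force every neuron of a shallow network to ignore the domain features. These results come from a rigidity theorem: a network that is affine on more than $9(d+4)(\log_2 4W)^h$ generic segments is affine everywhere.

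## 1 Introduction

A network with more neurons than training examples can fit its data while depending arbitrarily on features that change between domains. Yao et al. [17] address this problem in regression with C-Mixup, a version of mixup [19] that mostly interpolates examples with close labels. They argue that such mixing removes domain information from the learned representation, and they report gains under distribution shift with deep networks.

Their theorem on distribution shift concerns ridge regression on two paired domains with opposite nuisance features. The midpoint of a pair cancels the nuisance, so a linear model learns not to use it. This argument does not extend to a large network, which could fit each interpolation segment separately and remain sensitive to the nuisance elsewhere. This raises the question we study: *how many examples does C-Mixup need before a network can fit the mixed data only by being invariant?*

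Parameter counting suggests that the answer grows with the number of weights. We show that it grows only as a power of the logarithm of that number, and that the power is the depth. For a network to be flat on a segment, its neurons must cancel exactly there. Arranging such cancellations on $m$ generic segments takes $\exp(\Theta((m/d)^{1/h}))$ neurons.

Our main contribution is this rigidity theorem (Theorem 1) and the resulting $\Theta(d\log^hW)$ sample law for C-Mixup (Theorems 2 and 3). We also prove invariance of the hidden units of shallow networks (Theorems 4 and 5), and we characterize when zero loss is attainable (Theorem 6). The results concern exact fits. Proposition 7 gives stability under label noise and positive bandwidth, with constants that are not explicit.

## 2 Preliminaries

**C-Mixup.** Given examples $(x_i,y_i)_{i\le n}$ and a bandwidth $\sigma$, let $P_\sigma(j\mid i)\propto\exp(-(y_i-y_j)^2/2\sigma^2)$ for $j\le n$. The objective of [17] with squared loss is

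$$
L_\sigma(F)=\frac1n\sum_{i,j}P_\sigma(j\mid i)\,\mathbb E_{\lambda\sim\mathrm{Beta}(\alpha,\alpha)}\big[F(\lambda x_i+(1-\lambda)x_j)-\lambda y_i-(1-\lambda)y_j\big]^2 .
$$

Write $L_0$ for its limit as $\sigma\to0$. A continuous $F$ has $L_0(F)=0$ exactly when $F\equiv y$ on every segment joining two examples with label $y$. We then say that $F$ has *zero loss*.

**Networks.** Fix $\psi(u)=\tanh u$ or $\psi(u)=u\tanh u$. A network is a list of neurons $s=\psi(u_s)$. Each preactivation $u_s$ is an affine function of $x\in\mathbb R^d$ plus a linear combination of earlier neurons. The output $F$ is an affine function plus a linear combination of all neurons.

A neuron has *level* 1 if no neuron feeds it. Otherwise its level is one more than the largest level feeding it. Let $\mathcal N(W,h)$ be the class of networks with at most $W$ neurons, all of level at most $h$.

Arbitrary skip connections are allowed. Since $\mathrm{sigmoid}(u)=\frac12+\frac12\tanh\frac u2$ and $\mathrm{SiLU}(u)=\frac u2+\frac u2\tanh\frac u2$, these classes include sigmoid and SiLU networks with $W$ hidden units in $h$ hidden layers.

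A network is *reduced* on an affine space $A$ if no preactivation is constant on $A$ and no two agree on $A$ up to sign.

**Input distributions.** A probability law on Euclidean space is *irreducible* if every polynomial vanishes with probability 0 or 1 under it. Examples are Gaussians, densities on affine subspaces, and analytic images of densities on connected open sets. The support may therefore be curved and low-dimensional.

Polynomial images of irreducible laws are irreducible. So are products. Indeed, for a polynomial $q$, the set of $x$ with $q(x,X')=0$ almost surely is algebraic, and for every other $x$ we have $q(x,X')\ne0$ almost surely.

## 3 Rigidity of Networks on Mixed Pairs

Fitting a mixed pair exactly makes the network affine on a segment. The following theorem bounds how often a non-affine network can do this (proof: Appendix A.1).

**Theorem 1.** *Let $P,P'$ be irreducible laws on $\mathbb R^d$, and let $A$ be the affine hull of the union of their supports. Draw $X_1,\dots,X_m\sim P$ and $X'_1,\dots,X'_m\sim P'$ independently.*

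*(a) Almost surely, for all $W,h\ge1$, every $F\in\mathcal N(W,h)$ that is not affine on $A$ is affine on at most*
$$9(d+4)(\log_2 4W)^h$$
*of the segments $[X_i,X_i']$.*

*(b) Let $d\ge2$, and let $f\ge2$ be an integer with $f^h2^f\le W$. Any $\lfloor d/2\rfloor(f^h-1)$ segments in $\mathbb R^d$ lie in the zero set of a non-affine member of $\mathcal N(W,h)$.*

For fixed $h$ and $W\to\infty$ we can take $f=(1-o(1))\log_2W$. The two bounds then agree up to an absolute constant.

The idea is as follows. A neuron can be cancelled on a segment only if it becomes constant there or coincides with another neuron. We order the neurons so that each coincides with an *earlier* one on few segments. At the first level, an entropy argument gives $O(d\log W)$ such segments per neuron. At higher levels, we choose the order so that each neuron inherits exceptional segments from only $O(\log W)$ lower neurons, however many feed into it.

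## 4 Theoretical Analysis of C-Mixup

### 4.1 C-Mixup for Exact Out-of-Distribution Robustness

Suppose the labels take $K$ real values, as when an angle is recorded on a grid, and there are $E$ training domains. For each label $y$ and domain $e$, we draw $m$ inputs from an irreducible law $P_{y,e}$, all independently. The learner does not see $e$.

The *hulls* of label $y$ are the affine spaces
$$A_y^{e,e'}=\operatorname{aff}\big(\operatorname{supp}P_{y,e}\cup\operatorname{supp}P_{y,e'}\big),\qquad e,e'\le E .$$

**Theorem 2.** *Almost surely, for all $W,h$ with*
$$m\ge20(d+4)(\log_24W)^h,$$
*every zero-loss $F\in\mathcal N(W,h)$ equals $y$ on every hull of every label $y$. Its test error is therefore zero under every distribution whose inputs lie in the hulls of their labels.*

For example, let $x=(z,a)$ and $y=g(\theta^\top z)$ with $g$ strictly monotone. Suppose that, given $y$, the input has a density on the corresponding hyperplane. That hyperplane is then the hull, however small a part of it the training domains occupy. Every zero-loss network is thus correct at the training labels under an arbitrary shift of $a$.

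Matching labels is essential here. Vanilla mixup also joins different hyperplanes, so by Theorem 1 a network of the same size that fits it exactly is affine on $\mathbb R^d$.

The next theorem shows that the sample size in Theorem 2 is optimal, and that it is exponentially smaller than what is needed without mixing.

**Theorem 3.** *(a) Let $x=(z,a,a')\in\mathbb R\times\mathbb R^p\times\mathbb R^p$ with $p\ge2$, and let $y=z$. In domain 1, $a$ is standard Gaussian and $a'=0$. In domain 2 the roles are exchanged. At test time $y$ is uniform on the $K$ labels and $(a,a')$ is standard Gaussian. If an integer $f\ge2$ satisfies*
$$f^h2^f\le W\qquad\text{and}\qquad m\le(p-1)(f^h-K),$$
*then $\mathcal N(W,h)$ contains zero-loss networks with arbitrarily large test error.*

*(b) For any $n$ points and any affine space $A$ of positive dimension, some $G\in\mathcal N(n+1,1)$ vanishes at all $n$ points and is nonzero almost everywhere on $A$.*

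Both theorems are proved in Appendix A.2. For fixed $h$ and $K$ and large $W$, they show that the worst-case number of examples per label and domain is
$$\Theta\big(d\,(\log W)^h\big).$$

By part (b), a correct network $F^*$ and the networks $F^*+cG$ make the same predictions at the training points. ERM, group reweighting, and penalties on prediction differences within matched pairs cannot distinguish them. To exclude all incorrect networks, such criteria need at least $W-W_0$ examples, where $W_0$ is the size of $F^*$.

### 4.2 C-Mixup for Invariant Representations

We now take continuous labels and the paired-domain model of [17]. We assume exact matches, and allow a nonlinear target and a nonlinear learner.

The data are $m$ independent copies of a pair $X=(z,a)$, $X'=(z,a')$ with common label $g(z)$. The pair has an irreducible joint law, and the supports of $X$ and $X'$ together affinely span $\mathbb R^d$. The support of $a'-a$ spans the space of nuisance features. Gaussian features with $a'=-a+\text{Gaussian noise}$ are an example.

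**Theorem 4.** *Almost surely, for every $W$ with $m>9(d+4)\log_24W$, every zero-loss $F\in\mathcal N(W,1)$ is a function of $z$ alone on all of $\mathbb R^d$. If the network is reduced, each neuron with nonzero output weight has weight zero on $a$.*

Thus the hidden representation itself is invariant, even at width $2^{\Theta(m/d)}$.

Deeper networks do need several pairs per label. By Theorem 3(b), some nonzero $\varphi(z)$ with $m+1$ neurons vanishes at every observed $z$. Adding $\psi(a_1+\varphi(z))-\psi(a_1)$ to an invariant network destroys its invariance without changing it on any paired segment.

ReLU networks cannot extrapolate exactly, because a unit may be inactive on the whole convex hull of the data. Their activation patterns are nevertheless nearly determined by the label.

**Theorem 5.** *Let $x_1,\dots,x_m$ be independent inputs with a common label, drawn from an irreducible law whose support has affine hull $A$. Almost surely the following holds. Suppose*
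$$F=\ell+\sum_{s=1}^Wc_s\max(u_s,0)$$
*has zero loss, where $\ell$ and the $u_s$ are affine, all $c_s\ne0$, and no two $u_s$ are proportional on $A$. Then the fraction of triples $(s,i,j)$ with $u_s(x_i)u_s(x_j)<0$ is at most $12(d+4)(\ln W)/m$.*

On $A$, any shallow ReLU network takes this form after proportional units are merged. Theorems 4 and 5 are proved in Appendix A.3.

### 4.3 Manifold Intrusion, Label Noise and Bandwidth

Yao et al. leave open how C-Mixup relates to manifold intrusion [8], the conflict between mixed labels and true labels. For exact fitting in the setting of Section 4.1, the obstruction is an intersection of affine hulls.

**Theorem 6.** *Under the hypothesis of Theorem 2, if $\mathcal N(W,h)$ contains a zero-loss network, then hulls of different labels are disjoint. Conversely, if they are disjoint, there is a zero-loss network with two hidden layers whose size is bounded in terms of $K$ and $E$ only.*

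With bounded weights, the conclusion of Theorem 2 survives small perturbations.

**Proposition 7.** *Fix data for which the conclusion of Theorem 2 holds, and a radius $R$. Fix an architecture in $\mathcal N(W,h)$ with weights in a closed cube $\Theta$ that contains a zero-loss network. Let $\Delta$ be the smallest gap between labels. There are $C,\gamma>0$ with the following property. If each label is perturbed by at most $\eta\le\sigma\le\Delta/4$, then every minimizer $F$ of $L_\sigma$ over $\Theta$ satisfies*
$$|F(x)-y|\le C\big(\eta^2+e^{-\Delta^2/(8\sigma^2)}\big)^\gamma$$
*for all $x$ in the hulls of $y$ with $\|x\|\le R$.*

Both results are proved in Appendix A.4.

## 5 Related Work

**Theory of Mixup.** The closest guarantees are those for C-Mixup [17] and for its classification counterpart LISA [18]. Both treat linear predictors. Other work studies mixup as a regularizer [3, 20], describes its unconstrained minimizers [4], or proves benefits in specific classification models [11, 21]. Teney et al. [15] show that some gains of selective mixup come from resampling. Theorems 2 and 3 exhibit a benefit of the interpolation itself, which no reweighting of the examples can reproduce.

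**Identifiability of Networks.** Sussmann [14], Fefferman [6], and Vlačić and Bölcskei [16] determine tanh networks from their full input-output maps. For tanh, our Lemma 1 is essentially the null-net result of [16]. We give a short proof from Ax's theorem [1] that also covers SiLU. Sontag [13] identifies an analytic model with $r$ parameters from $2r+1$ generic experiments, and Grohs and Trödler [7] study stable sampling of tanh networks. Theorem 1 instead counts segments, and the count is polylogarithmic in the size. We know of no earlier bound of this kind for deep networks.

**Projections of Finite Sets.** The first level of our argument is a problem in discrete tomography. Matoušek, Přívětivý and Škovroň [10] showed that $k$ generic projections determine planar sets of size $2^{ck/\log k}$. Dym et al. [5] and Lester and Sørensen [9] study the problem in higher dimensions. Lemma 2 is a bound of this type for irreducible laws and partial coincidences. We prove it in full and claim no priority for its order of magnitude. The gate in Lemma 3 is the alternating-sum construction used in [5, 10], and our ordering of neurons uses the heavy-light counting argument of Sleator and Tarjan [12].

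## 6 Conclusion

With $\Theta(d\log^hW)$ examples per label and domain, mixing equal labels leaves a depth-$h$ network no way to fit the data exactly except by being invariant. This requires no norm bound, no assumption on the optimizer, and no domain annotations.

The guarantee has two main limits. First, it does not show that gradient descent reaches zero loss. Second, it relies on analyticity, and the constants in Proposition 7 depend on the data, the architecture and the weight bound in a way we do not control. Some weight bound is unavoidable for approximate fits: in fixed dimension, a polynomial vanishing on all the segments is a limit of polynomial-size networks with growing weights. The trade-off between training precision, weight size and invariance remains open.

## References

[1] J. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.

[2] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67, 1988.

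[3] L. Carratino, M. Cissé, R. Jenatton and J.-P. Vert. On mixup regularization. arXiv:2006.06049.

[4] M. Chidambaram et al. Towards understanding the data dependency of mixup-style training. arXiv:2110.07647.

[5] N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.

[6] C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10, 1994.

[7] P. Grohs and M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867.

[8] H. Guo, Y. Mao and R. Zhang. MixUp as locally linear out-of-manifold regularization. AAAI, 2019.

[9] C. G. Lester and R. H. Sørensen. How many sorted projections determine any $n$ points in $k$ dimensions? arXiv:2611.06470.

[10] J. Matoušek, A. Přívětivý and P. Škovroň. How many points can be reconstructed from $k$ projections? *SIAM J. Discrete Math.* 22, 2008.

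[11] J. Oh and C. Yun. Provable benefit of mixup for finding optimal decision boundaries. arXiv:2306.00267.

[12] D. Sleator and R. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26, 1983.

[13] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 2002.

[14] H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks* 5, 1992.

[15] D. Teney et al. Selective mixup helps with distribution shifts, but not (only) because of mixup. arXiv:2305.16817.

[16] V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. arXiv:2006.11727.

[17] H. Yao, Y. Wang, L. Zhang, J. Zou and C. Finn. C-Mixup: Improving generalization in regression. NeurIPS, 2022.

[18] H. Yao et al. Improving out-of-distribution robustness via selective augmentation. ICML, 2022.

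[19] H. Zhang, M. Cissé, Y. Dauphin and D. Lopez-Paz. mixup: Beyond empirical risk minimization. ICLR, 2018.

[20] L. Zhang, Z. Deng, K. Kawaguchi, A. Ghorbani and J. Zou. How does mixup help with robustness and generalization? arXiv:2010.04819.

[21] D. Zou, Y. Cao, Y. Li and Q. Gu. The benefits of mixup for feature learning. arXiv:2303.08433.

## A Detailed Proofs

We use three lemmas, which are proved in Appendix A.5.

**Lemma 1 (independence).** *In a network with one input variable, take neurons whose preactivations are nonconstant and pairwise distinct up to sign. No nontrivial linear combination of them is affine.*

**Lemma 2 (collisions).** *Let $Z_1,\dots,Z_m$ be independent draws from an irreducible law whose support has affine hull $A\subseteq\mathbb R^d$. Almost surely, for every $N$ and every set $S$ of $N$ affine functions on $A$,*
$$\sum_{u\in S}\#\{i:\ u(Z_i)=u'(Z_i)\text{ for some }u'\in S\setminus\{u\}\}\le12(d+4)N\ln N .$$

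**Lemma 3 (gates).** *For $f\ge1$ there is a one-layer network $\Gamma_f(v_1,\dots,v_f)$ with $2^f$ neurons that vanishes when some $v_i=0$, and is nonzero when all $v_i$ are small and nonzero.*

*Consequently, let $f\ge2$, and let $\ell_1,\dots,\ell_{f^h}$ be affine functions that are nonzero at $x_0$. Then some $G\in\mathcal N(f^h2^f,h)$ vanishes wherever any $\ell_i$ does, and has $G(x_0)\ne0$.*

### A.1 Proof of Theorem 1

Put $\Lambda=\log_24W$, $a_0=12(d+4)\ln 2W$ and $a_1=9(d+4)\Lambda$. Since $12\ln2<9$, we have $a_0+d\le a_1$. We may assume $\dim A\ge1$.

**Step 1: generic data.** Let $Z_i$ be a uniformly random point of the $i$th segment. Its law is irreducible and its support has affine hull $A$, so Lemma 2 applies. Functions that agree on the $i$th segment agree at $Z_i$.

If an affine $u$ satisfies $u(X)=u(X')$ almost surely, then $u$ is constant on $A$, because $X$ and $X'$ are independent. By irreducibility, $X'-X$ therefore lies in any fixed proper subspace of the direction space of $A$ with probability zero. Almost surely, any $\dim A$ of the differences $X'_i-X_i$ are then linearly independent. So every nonconstant affine function on $A$ is constant on fewer than $d$ segments.

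The rest of the proof is deterministic.

**Step 2: reduction.** Restrict the network to $A$ and go through its neurons in order of level. Replace a neuron with constant preactivation by a constant. Replace a neuron whose preactivation equals, up to sign, that of a retained earlier neuron by plus or minus that neuron. This is possible because $\psi$ is odd or even. The network becomes reduced, and neither its size nor any level increases.

**Step 3: the ordering property.** We will construct a linear order $\prec$ on the neurons, with lower levels first, and sets $B(s)\subseteq\{1,\dots,m\}$ such that:

1. $|B(s)|\le a_1\Lambda^{j-1}$ when $s$ has level $j$.
2. If on the $i$th segment $u_s$ is constant, or equals $\pm u_{s'}$ for some $s'\prec s$, then $i\in B(s)$.

Consider a formal expression $v=\ell+\sum_rc_r\,r$, where $\ell$ is affine, $r$ ranges over neurons, and some $c_r\ne0$. Let $\operatorname{lead}(v)$ be the last neuron with nonzero coefficient. Property 2 for that neuron implies
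$$v\text{ is affine on the }i\text{th segment}\ \Longrightarrow\ i\in B(\operatorname{lead}v).\tag{1}$$

To see this, let $s=\operatorname{lead}(v)$ and suppose $i\notin B(s)$. On the line through the segment, discard the neurons of $v$ with constant preactivation and merge those whose preactivations agree up to sign. The neuron $s$ is neither discarded nor merged, so it keeps its nonzero coefficient. By Lemma 1, $v$ is not affine on the line. By analyticity, it is not affine on the segment.

Applying (1) to $v=F$ proves part (a). It remains to construct the order.

**Step 4: level one.** Let $S$ be any nonempty set of level-one preactivations. Apply Lemma 2 to $S\cup(-S)$, which has $2|S|\le2W$ elements. Some element collides with another at no more than $a_0$ indices. By symmetry we may take this element in $S$. Place it last, remove it from $S$, and repeat.

Let $B(s)$ consist of the collision indices of $u_s$ at the time of its removal, together with the segments on which $u_s$ is constant. Then $|B(s)|\le a_0+d\le a_1$, and property 2 holds.

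**Step 5: higher levels.** Suppose the levels below $j\ge2$ have been treated. For a neuron $s$ of level $j$, write $u_s=\ell_s+v_s$, where $\ell_s$ is affine and $v_s$ is a nonzero formal combination of lower neurons. Its lead has level $j-1$. Change the sign of $u_s$ if needed so that its leading coefficient is positive, and adjust its outgoing weights.

Order level $j$ by three successive rules.

- Neurons with an earlier lead come first.
- Among neurons with the same lead, read the coefficients of $v_s$ in decreasing $\prec$ order. At each lower neuron $r$, split each current group by the coefficient of $r$, and order the parts by decreasing size. Call $r$ *light for $s$* if $s$ is not in the first part of its group.
- Neurons with identical $v_s$ have distinct $\ell_s$. Order them by repeated use of Lemma 2, as in Step 4. Then $\ell_s$ agrees with an earlier affine part in its group only on a set $B_0(s)$ of at most $a_0$ segments.

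Each light $r$ at least halves the group containing $s$, so at most $\log_2W$ neurons are light for $s$. Define
$$B(s)=B(\operatorname{lead}u_s)\ \cup\bigcup_{r\text{ light for }s}B(r)\ \cup\ B_0(s).$$
Its size is at most $(1+\log_2W)a_1\Lambda^{j-2}+a_0\le a_1\Lambda^{j-1}$.

We check property 2 on the $i$th segment, using (1) at lower levels. If $u_s$ is constant there, then $i\in B(\operatorname{lead}u_s)$. Otherwise let $s'\prec s$. Then $u_{s'}$ is either affine or has a lead no later than that of $u_s$. There are four cases.

- *$u_s=-u_{s'}$ on the segment.* Leading coefficients are positive, so $u_s+u_{s'}$ has the same lead as $u_s$. Hence $i\in B(\operatorname{lead}u_s)$.
- *$u_s=u_{s'}$ on the segment, and $u_{s'}$ is affine or has an earlier lead.* The difference has the same lead as $u_s$, with the same conclusion.
- *$u_s=u_{s'}$ on the segment, the leads agree, and $v_s\ne v_{s'}$.* The second rule separated $s$ from $s'$ at $r=\operatorname{lead}(u_s-u_{s'})$ and put $s$ in a later part. So $r$ is light for $s$, and $i\in B(r)$.
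- *$u_s=u_{s'}$ on the segment and $v_s=v_{s'}$.* Then $\ell_s=\ell_{s'}$ on the segment, so $i\in B_0(s)$.

This proves part (a).

**Step 6: sharpness.** Any $\lfloor d/2\rfloor$ segments lie in a hyperplane. Cover the given segments by $f^h-1$ hyperplanes, add one different from all of them, and apply Lemma 3. The resulting function is nonzero and vanishes on two distinct hyperplanes, so it is not affine. ∎

### A.2 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Fix $y,e,e'$. Form $\lfloor m/2\rfloor$ disjoint pairs, each with one example from $P_{y,e}$ and one from $P_{y,e'}$. This is possible also when $e=e'$. A zero-loss $F$ is constant on all these segments, and $\lfloor m/2\rfloor>9(d+4)\Lambda^h$. By Theorem 1, $F$ is affine on $A_y^{e,e'}$.

Almost surely, $d+1$ draws from an irreducible law span the affine hull of its support. Since $F=y$ at all the examples, $F\equiv y$ on $A_y^{e,e'}$. There are finitely many triples $(y,e,e')$. ∎

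**Proof of Theorem 3.** (a) Fix a label $y_1$. Divide its domain-1 examples into $f^h-K$ groups of size at most $p-1$. For each group, choose a nonzero linear form in $a$ that vanishes on it. Add the coordinate $a'_1$ and the $K-1$ functions $z-y$ with $y\ne y_1$. This gives $f^h$ affine functions.

One of these functions vanishes on each segment joining equal labels:

- For a label $y\ne y_1$, use $z-y$.
- For two domain-1 examples, use $a_1'$.
- Otherwise one endpoint has $a=0$. Use the form of the other endpoint's group, or any of the forms if both endpoints are in domain 2.

None of the functions vanishes identically on $\{z=y_1\}$. Lemma 3 therefore gives $G$ that vanishes on all the segments and is nonzero at some point of that hyperplane. The networks $z+cG$ have zero loss, and their test error tends to infinity with $c$.

(b) Let $u$ be affine and nonconstant on $A$. Some nontrivial combination $G$ of $\psi(u),\psi(2u),\dots,\psi((n+1)u)$ vanishes at the $n$ points. By Lemma 1, $G$ is not identically zero on $A$. Being analytic, it is nonzero almost everywhere on $A$. ∎

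### A.3 Proofs of Theorems 4 and 5

**Proof of Theorem 4.** As in Step 1, Lemma 2 applies to random points of the paired segments, now with $A=\mathbb R^d$. The differences $a'_i-a_i$ are almost surely in general position. So an affine function that depends on $a$ is constant on fewer than $d$ segments.

Reduce the network and delete the neurons with zero output weight. Let $S$ be the set of remaining preactivations that depend on $a$, and suppose it is nonempty. As in Step 4, choose $u\in S$ with at most $a_0$ collision indices in $S\cup(-S)$.

On each segment where $u$ is nonconstant, Lemma 1 forces another preactivation to equal $\pm u$. That preactivation is also nonconstant on the segment, so it belongs to $S$. Hence $m\le a_0+d\le9(d+4)\Lambda$, a contradiction.

Thus $S$ is empty. The affine part of $F$ is then constant on all $m\ge d$ segments, so it does not depend on $a$ either. ∎

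**Proof of Theorem 5.** Fix $i$. The functions $u_s/u_s(x_i)$ with $u_s(x_i)\ne0$ are distinct on $A$. Call this set $S_i$.

Suppose $u_s(x_i)u_s(x_j)<0$. Then unit $s$ has a kink inside $[x_i,x_j]$. Since $F$ is constant there, another unit $s'$ has a kink at the same point. The two preactivations are proportional on the segment, so their normalized versions in $S_i$ agree at $x_j$.

Lemma 2 holds for all sets simultaneously, so it applies to $S_i$ and the points $x_1,\dots,x_m$. It bounds the number of such pairs $(s,j)$ by $12(d+4)W\ln W$. Sum over $i$ and divide by $Wm^2$. ∎

### A.4 Proofs of Theorem 6 and Proposition 7

**Proof of Theorem 6.** The first claim follows from Theorem 2, since $F$ cannot take two values at one point.

For the converse we may assume $K\ge2$. For any two disjoint affine spaces, some affine function equals 1 on the first and 0 on the second. Fix a hull $A$, and take such a function for $A$ and each hull of another label. Multiply these functions by a small $\varepsilon$, feed them to a gate from Lemma 3, and normalize. This gives a one-layer network $\varphi_A$ equal to 1 on $A$ and to 0 on all hulls of other labels.

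With $\Gamma$ a gate of the appropriate arity, put
$$\chi_y=1-\frac{\Gamma\big(\varepsilon(1-\varphi_A):A\text{ a hull of }y\big)}{\Gamma(\varepsilon,\dots,\varepsilon)} .$$
This equals 1 on the hulls of $y$ and 0 on all other hulls. So $\sum_yy\chi_y$ has zero loss. There are at most $KE^2$ hulls, which bounds the size. ∎

**Proof of Proposition 7.** Let $L_0$ use the true labels and $L_\sigma$ the perturbed ones. The normalizing sum in $P_\sigma$ lies between 1 and $n$. Pairs with equal true labels therefore have $P_\sigma(j\mid i)\ge e^{-2}/n$, and other pairs have $P_\sigma(j\mid i)\le e^{-\Delta^2/(8\sigma^2)}$. If $F^*$ has zero loss and $F$ minimizes $L_\sigma$, then
$$L_0(F)\le2\eta^2+2e^2nL_\sigma(F)\le2\eta^2+2e^2nL_\sigma(F^*)\le C'\big(\eta^2+e^{-\Delta^2/(8\sigma^2)}\big).$$

We use the Łojasiewicz inequality [2, Theorem 6.4] in the following form. Suppose $\phi_1,\phi_2$ are analytic near a compact semianalytic set, and on that set $\phi_2$ vanishes wherever $\phi_1$ does. Then $|\phi_2|\le C|\phi_1|^\gamma$ on the set, for some $C,\gamma>0$.

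Apply this on $\Theta\times\{x\in A_y^{e,e'}:\|x\|\le R\}$ with $\phi_1=L_0(F_\theta)$ and $\phi_2=F_\theta(x)-y$. The function $\phi_1$ is analytic because it integrates a jointly analytic function over a compact interval against a finite measure. Theorem 2 gives the inclusion of zero sets. ∎

### A.5 Proofs of Lemmas

**Proof of Lemma 1.** We use Ax's theorem [1] in the following form. If $v_1,\dots,v_r$, with $r\ge1$, are analytic on $\mathbb R$ and linearly independent over $\mathbb Q$ modulo constants, then $\mathbb R(v_1,\dots,v_r,e^{v_1},\dots,e^{v_r})$ has transcendence degree at least $r+1$ over $\mathbb R$.

Let $t$ be the input. Go through all preactivations in order, and select each one that is not a rational combination of earlier ones plus a constant. Dividing the selected functions by a suitable common integer gives $v_1,\dots,v_r$ such that
$$2u_s=b_s+\sum_kn_{sk}v_k,\qquad b_s\in\mathbb R,\quad n_{sk}\in\mathbb Z .$$
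Only those $v_k$ selected no later than $s$ occur in this sum.

Put $z_k=e^{v_k}$ and $\mathbb K_k=\mathbb R(t,z_1,\dots,z_k)$. Since $\tanh u=1-2/(1+e^{2u})$, induction along the network gives $v_k\in\mathbb K_{k-1}$. By Ax's theorem, $t,z_1,\dots,z_r$ are algebraically independent.

Suppose $\sum_{s\in I}c_s\psi(u_s)$ is affine, where $I$ is a nonempty set of neurons as in the lemma and all $c_s\ne0$. Let $k$ be the largest index with $n_{sk}\ne0$ for some $s\in I$. Change signs so that $n_s:=n_{sk}\ge0$ on $I$. For $s\in I$ we have $u_s\in\mathbb K_{k-1}$ and $e^{2u_s}=a_sz_k^{n_s}$, where $a_s\in\mathbb K_{k-1}$ is a positive analytic function. The pairs $(a_s,n_s)$ are distinct. The relation gives
$$\sum_{s\in I:\ n_s>0}\frac{\beta_s}{1+a_sz_k^{n_s}}\in\mathbb K_{k-1},$$
where $\beta_s$ is $c_s$ or $c_su_s$, according to the activation.

Since $z_k$ is transcendental over $\mathbb K_{k-1}$, we may expand in powers of $1/z_k$. Every negative power of $z_k$ must have coefficient zero. Let $\nu$ be the least positive $n_s$, and let $q$ be a prime larger than every $n_s$. A positive $n_s$ divides $\nu q$ only if $n_s=\nu$. The coefficient of $z_k^{-\nu q}$ therefore gives
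$$\sum_{s\in I:\ n_s=\nu}\beta_sa_s^{-q}=0 .$$
Evaluate at a real $t$ where these $\beta_s$ are nonzero and these $a_s$ are distinct. As $q\to\infty$, the term with the smallest $a_s(t)$ dominates. This is a contradiction. ∎

**Proof of Lemma 2.** Choose affine coordinates on $A$ and prepend a coordinate equal to 1. Affine functions become vectors in $\mathbb R^D$ with $D\le d+1$, and evaluation becomes an inner product. The law of $Z_i\in\mathbb R^D$ is irreducible and gives probability zero to every proper linear subspace.

**Step 1: coordinates.** The support contains an infinite sequence in which any $D$ terms are linearly independent. Pass to a subsequence whose directions converge to a unit vector $b_1$. Project onto $b_1^\perp$, pass to a subsequence whose directions converge to $b_2$, and continue. At each stage only finitely many projections vanish. In the resulting orthonormal basis, we obtain support points $\zeta_n$ with nonzero coordinates such that
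$$\zeta_n^{\,l}/\zeta_n^{\,j}\to0\qquad\text{for }l>j .\tag{2}$$

**Step 2: a potential.** A *configuration* $\mu$ is a finite set of distinct points $p\in\mathbb R^D$ with positive integer masses $\mu(p)$, of total $M$.

Given vectors $z_1,\dots,z_k$, an *edge system* on $\mu$ is a multiset of pairs of distinct points, each with a color $i\le k$, subject to two conditions:

- An edge $\{p,p'\}$ of color $i$ satisfies $\langle p-p',z_i\rangle=0$.
- Each $p$ meets at most $\mu(p)$ edges of each color.

Let $\mu^j$ be the image of $\mu$ under the $j$th coordinate. Define
$$H(\mu)=\sum_p\mu(p)\ln\frac M{\mu(p)},\qquad Q(\mu)=M-\max_p\mu(p),\qquad J(\mu)=Q\ln\frac{eM}Q,$$
with $J=0$ when $Q=0$, and put
$$\Phi(\mu)=4\sum_{j=1}^DH(\mu^j)+12H(\mu)-6J(\mu).$$
We have $H\ge Q\ln(M/Q)$ and $H\ge M\ln\frac M{M-Q}\ge Q$, so $J\le2H$. Hence $0\le\Phi\le(4D+12)H$.

Fix $N$. Call a tuple $(z_1,\dots,z_k)$ *good* if every edge system on every configuration $\mu$ with $M\le N$ has at most $\Phi(\mu)$ edges. The empty tuple is good.

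**Step 3: perturbing and extending good tuples.** Let $(z_1,\dots,z_k)$ be good. Consider either

- (i) a sequence of $k$-tuples converging to it, or
- (ii) the sequence $(z_1,\dots,z_k,\zeta_n)$.

We claim that in both cases the terms are eventually good.

Suppose not. Let $r\ge2$ be the least number of points for which violations occur for infinitely many $n$. Pass to a subsequence with violations on $r$ points and none on fewer. There are finitely many combinatorial patterns. So we may assume that the masses, the colored edges, and the equalities among the $j$th coordinates, for each $j$, do not depend on $n$. In particular, $\Phi(\mu)$ does not depend on $n$.

Translate and scale the configurations to contain the origin and have diameter 1. Pass to a further subsequence along which all points converge. Group the points by their limits into clusters $\mu_1,\dots,\mu_q$, where $q\ge2$. Let $M_c$ be the mass of cluster $c$, with $M_1$ largest, and let $\bar\mu$ be the limit configuration with these masses. Write $Q_c=Q(\mu_c)$ and $\bar Q=M-M_1$.

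By minimality of $r$, cluster $c$ contains at most $\Phi(\mu_c)$ edges. The edges of colors at most $k$ between clusters form an edge system on $\bar\mu$, so there are at most $\Phi(\bar\mu)$ of them. Let $T$ be the number of edges of color $k+1$ between clusters, with $T=0$ in case (i). To reach a contradiction it suffices to show
$$\Phi(\mu)-\Phi(\bar\mu)-\sum_c\Phi(\mu_c)\ge T.\tag{3}$$

The chain rule gives $H(\mu)=H(\bar\mu)+\sum_cH(\mu_c)$. The left side of (3) therefore equals $4\sum_jI_j+6U$, where
$$I_j=H(\mu^j)-H(\bar\mu^j)-\sum_cH(\mu_c^j),\qquad U=J(\bar\mu)+\sum_cJ(\mu_c)-J(\mu).$$
Call a point *dominant* if it carries at least three quarters of the mass of its cluster. We divide the $T$ edges into two types.

*Edges with two dominant endpoints.* Let $P_c^j$ be the distribution of the $j$th coordinate in cluster $c$. Let $\bar P_c^j$ be its distribution in the union of the clusters whose limits have the same $j$th coordinate as that of $c$. The limiting $j$th coordinate is determined by the cluster, and also by the $j$th coordinate before the limit. Hence $I_j$ is $M$ times a conditional mutual information:
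$$I_j=\sum_cM_c\,\mathrm{KL}(P_c^j\,\|\,\bar P_c^j)\ge0 .$$

Take an edge of this type between clusters $c$ and $c'$, and let $j$ be the first coordinate in which its endpoints differ. Their difference has norm at most 1 and is orthogonal to $\zeta_n$. By (2), its $j$th coordinate tends to zero. Thus $\bar P_c^j=\bar P_{c'}^j$.

By dominance, $P_c^j$ and $P_{c'}^j$ are at total variation distance at least $1/2$. Pinsker's inequality and the triangle inequality give
$$\mathrm{KL}(P_c^j\,\|\,\bar P_c^j)+\mathrm{KL}(P_{c'}^j\,\|\,\bar P_{c'}^j)\ge\tfrac14 .$$
Cluster $c$ meets at most $M_c$ edges of color $k+1$. So there are at most $4\sum_jI_j$ edges of this type.

*The remaining edges.* The non-dominant points of cluster $c$ have total mass at most $4Q_c$. Also $T\le\bar Q$, since each of the $T$ edges has an endpoint outside cluster 1. The number of remaining edges is therefore at most
$$4\Big(\sum_{c\ge2}Q_c+\min(Q_1,\bar Q)\Big).\tag{4}$$

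We have $J(\mu_c)\ge Q_c$ and $Q(\mu)\le\bar Q+Q_1\le M$. The function $t\ln(eM/t)$ increases on $[0,M]$, so
$$J(\bar\mu)+J(\mu_1)-J(\mu)\ge\bar Q\ln\Big(1+\frac{Q_1}{\bar Q}\Big)+Q_1\ln\frac{1+\bar Q/Q_1}{1+\bar Q/M_1}\ge(\ln2)\min(Q_1,\bar Q).$$
The second term is nonnegative because $Q_1\le M_1$, and it is read as zero when $Q_1=0$. Since $6\ln2>4$, the quantity (4) is at most $6U$. This proves (3) and the claim.

**Step 4: probability one.** By case (ii) and induction, some $m$-tuple of support points is good. By case (i), so is a neighborhood of it. Hence $(Z_1,\dots,Z_m)$ is good with positive probability.

A violating pattern prescribes masses, edges, and which coordinates are equal or unequal. Its edge constraints and equalities form a homogeneous linear system. The pattern is realizable exactly when no prescribed inequality fails on the whole solution space, because a real vector space is not a finite union of proper subspaces.

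This condition compares ranks of matrices whose entries are affine in the $Z_i$. Goodness is therefore determined by which of finitely many polynomials vanish. By irreducibility its probability is 0 or 1, and so it is 1. Intersect these events over all $N$.

**Step 5: counting collisions.** Give each element of $S$ mass 1. For each $i$, take a maximum matching within each class of functions that agree at $Z_i$. A class of size $t\ge2$ supplies at least $t/3$ edges. The sum in the lemma is therefore at most
$$3\Phi\le3(4D+12)N\ln N\le12(d+4)N\ln N.\qquad∎$$

**Proof of Lemma 3.** Since $\psi$ is not a polynomial, we can choose $b$ with $\psi^{(f)}(b)\ne0$. Set
$$\Gamma_f(v)=\sum_{I\subseteq\{1,\dots,f\}}(-1)^{f-|I|}\,\psi\Big(b+\sum_{i\in I}v_i\Big)=v_1\cdots v_f\int_{[0,1]^f}\psi^{(f)}(b+\langle t,v\rangle)\,dt .$$
The integral is nonzero for small $v$, which proves the first claim.

Arrange these gates in a complete $f$-ary tree of depth $h$, with leaves $\varepsilon\ell_1,\dots,\varepsilon\ell_{f^h}$. There are at most $f^h$ gates, so the output $G$ lies in $\mathcal N(f^h2^f,h)$. A zero at any leaf propagates to the root. For small $\varepsilon>0$, all gate inputs at $x_0$ are small and nonzero, so $G(x_0)\ne0$. ∎
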